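\documentclass[10pt]{extarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Good}{\mathit{Good}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Crl}[Thm]{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\title{Private Stream Aggregation with Short Keys:\\ One-Way Functions Suffice, but Not as a Black Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Private Stream Aggregation lets an untrusted aggregator learn the sum of the data of $n$ users in every time-step. Known schemes which tolerate arbitrary collusions either give every user about $n$ keys or rely on algebraic structure, such as the key-homomorphic weak pseudo-random functions of Valovich and Ald\`a. We ask whether this is inherent. For black-box constructions we prove an almost tight lower bound: $\kappa$-bit security requires $\Omega(n\kappa/\log^2\kappa)$ bits of key material per user. This holds even with a trusted setup, arbitrarily long ciphertexts, and access to trapdoor permutations and hierarchical identity-based encryption. The bound extends to differential privacy, where a constant number of keys per user forces an error of $\Omega(\sqrt n/\log\kappa)$, almost that of the local model. We then bypass the bound. Using the code of any one-way function, we construct a fully collusion-resistant scheme for exponentially many time-steps in which every user stores a single $\kappa$-bit key.
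\end{abstract}

\section{Introduction}

In a \textit{Private Stream Aggregation} (PSA) scheme \cite{Shi}, $n$ users and an aggregator receive keys once. Afterwards, each user sends one ciphertext per time-step. The aggregator learns the sum of the plaintexts and nothing else, even if it colludes with some users. If a $\gamma$-fraction of the users is honest and everyone adds a little noise, this gives differentially private sums with error $O(1/\sqrt\gamma)$ for constant privacy parameters. In the local model, where every user protects herself, the error is $\Theta(\sqrt n)$ \cite{BNO,CSS}.

Valovich and Ald\`a \cite{VA} showed that PSA can be built upon key-homomorphic weak pseudo-random functions (PRFs).\footnote{Their theorem can be instantiated in a group of prime order. The group of \cite[Example 1]{VA} is not suitable: the homomorphism $u\mapsto(u^{p-1}-1)/p \bmod p$ on $\mathbb Z_{p^2}^*$ reveals $s\bmod p$ from a random $t$ and $t^s$.} They stress that a user's storage is then independent of the number of users, whereas in solutions from ordinary PRFs it grows with the tolerated coalition. Key-homomorphic weak PRFs are a strong tool, however: they imply public-key encryption \cite{AMP}.\\

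\noindent\textbf{Objectives.} The work \cite{VA} gives a sufficient condition for PSA with short keys. We want to know what is necessary.
\begin{itemize}
\item What is the weakest assumption under which short user keys can withstand arbitrary collusions?
\item Can generic use of hash functions, public-key encryption or identity-based encryption replace key homomorphism?
\item Do the answers change if only differential privacy is required?
\end{itemize}

\noindent\textbf{Contributions.} We show that one-way functions suffice for PSA with one $\kappa$-bit key per user, no public parameters and $2^\kappa$ time-steps. The construction garbles the circuit of a PRF. It is a feasibility result, since its ciphertexts grow linearly in $n$.

Our main result is that no construction can achieve this by calling its primitives as black boxes. We work relative to an oracle which provides hash functions, trapdoor permutations, oblivious transfer and hierarchical identity-based encryption. Let $S$ be the total length of the user keys and the public parameters. A scheme of polynomial complexity which protects any $h\le n/4$ honest users against $2^\kappa$ oracle calls must satisfy
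\[S=\Omega\left(\frac{n^2\kappa}{h\log^2\kappa}\right).\]
For $h=2$, this says that giving a key to every pair of users is optimal up to a factor of $\log^2\kappa$. Below this key length, every differentially private scheme has error $\Omega(\sqrt h)$, however it generates its noise.

The proof has two parts. The first shows that $S$ bits of keys, which may depend on the oracle in any way, give only about $S/\kappa$ pairs of users a common secret, up to the logarithmic factors. The second shows that users without common secrets eventually behave like users in the local model.\\

\noindent\textbf{Related Work.} Schemes with short keys are known from the Decisional Diffie-Hellman assumption \cite{Shi}, from composite residuosity \cite{JL} and from key-homomorphic PRFs \cite{VA,EK}. Schemes from ordinary PRFs use pairwise keys \cite{AC,WMSA}. These can be thinned out to a random graph if many users are honest \cite{Bell}, or moved into a public table of quadratic size \cite{LM}. We know of no earlier computational lower bound on the key length of PSA, and of no earlier fully collusion-resistant scheme from one-way functions with short user keys and short public parameters.

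For unconditionally secure key predistribution, a linear bound per user is classical \cite{Blundo}. Black-box separations based on collusions are known for identity-based and predicate encryption \cite{BPRVW,KY,GKLM} and for private-key inner-product encryption \cite{HLOW}. Our oracle is a hierarchical version of the identity-based one in \cite{GKLM}. In the opposite direction, Langrehr \cite{Lan} shows that constrained PRFs do not imply key agreement in a black-box way. Hoover et al.\ \cite{HPY} bound the communication of multi-party computation with preprocessing and a random oracle. Our bound concerns keys and holds for any amount of communication.

We use several known ideas. Learning heavy queries is due to Impagliazzo and Rudich \cite{IR} and Barak and Mahmoody \cite{BM}. Their parties start out independent, while ours hold correlated, oracle-dependent advice in the sense of \cite{Unruh}. That conditioning on random variables of a collection removes pairwise correlations is the principle behind correlation rounding \cite{RT}. Section \ref{sec:dec} adapts an idea from the disjointness protocol of Babai et al.\ \cite{BFS}. Garbling a pseudo-random generator to extend correlations goes back to Beaver \cite{Beaver}, and trees of garbled circuits appear in \cite{DG,BGMM}.

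\section{Preliminaries}

\subsection{Problem statement}

As in \cite{Shi,VA}, all parties follow the protocol, encryption is stateless, and users receive no messages after the setup. The aggregator belongs to the coalition, and $U\subseteq[n]$ denotes the set of honest users. The set $T$ of time-steps is public and independent of any oracle. Its description does not count as key material. Keys and coin sequences have fixed lengths. Entropies are measured in nats.

\subsection{Definitions}

\begin{Def}[Aggregation scheme]
An aggregation scheme consists of three randomised algorithms. $\mathsf{Setup}$ outputs public parameters $\pp$, an aggregator key $s_0$ and user keys $s_1,\dots,s_n$. In time-step $t\in T$, user $i$ sends $c_i\leftarrow\mathsf{Enc}_{s_i}(i,t,x_i)$, and the aggregator outputs $Y\leftarrow\mathsf{Dec}_{s_0}(t,c_1,\dots,c_n)$. Both algorithms may read $\pp$. The scheme has error $\alpha$ if $\E(Y-\sum_ix_i)^2\le\alpha^2$ for all $t\in T$ and $x\in\{0,1\}^n$. It is a PSA scheme if $Y$ is always the sum.
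\end{Def}

\begin{Def}[Security and privacy, following \cite{VA}]\label{def:game}
The adversary receives $\pp$ and $s_0$, chooses $U$ with $|U|\ge h$, and receives $(s_i)_{i\notin U}$. It may request encryptions for users in $U$. Once, it submits a time-step $t^*$ and tuples $x^{[0]},x^{[1]}$ indexed by $U$, and receives the encryptions of $x^{[b]}$ at $t^*$ for a random bit $b$. No other encryption at $t^*$ is allowed. Finally, it outputs a bit $b'$.
\begin{itemize}
\item The scheme is $h$-secure if $\Pr[b'=b]-1/2$ is negligible for all adversaries whose tuples have equal sums. It is secure if it is $2$-secure.
\item The scheme is $(\epsilon,\delta)$-private for $h$ honest users if, for all adversaries whose tuples consist of bits and differ in one position, and for $a=0,1$,
\[\Pr[b'=a\mid b=a]\le e^\epsilon\Pr[b'=a\mid b\neq a]+\delta.\]
\end{itemize}
\end{Def}

In the standard model, adversaries run in polynomial time. Relative to the following oracle, only the number of their oracle calls is bounded.

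\begin{Def}[Hierarchical trapdoor permutation oracle]
The oracle $\mathcal O$ contains a random function $\{0,1\}^*\to\{0,1\}$. For every width $w\ge1$ and every tuple $\ell=(y_1,\dots,y_d)$ of $d\ge0$ strings of length $w$, it also contains an independent random permutation $\pi_\ell$ of $\{0,1\}^w$. Anyone may evaluate $\pi_\ell$. A call to $\pi_\ell^{-1}$ is answered only if $d\ge1$ and the caller presents the trapdoor $\pi_{(y_1,\dots,y_{d-1})}^{-1}(y_d)$.
\end{Def}

The random function gives a collision-resistant hash function $\mathsf H$. The tuples of length one give enhanced trapdoor permutations, and hence public-key encryption and oblivious transfer. Assigning the tuple $(y_1,\mathsf H(\mathit{id}_1),\mathsf H(\mathit{id}_1,\mathit{id}_2),\dots)$ to an identity gives hierarchical identity-based encryption with master public key $y_1$. In each case, security follows by the usual lazy sampling of the oracle.

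\subsection{Overview of the results}

\begin{Thm}\label{thm:owf}
Let $n$ and $\log m$ be polynomial in $\kappa$. If one-way functions exist, then there is a secure PSA scheme for data in $\{-m,\dots,m\}$ with $T=\{0,1\}^\kappa$, no public parameters and user keys of $\kappa$ bits. The aggregator key has $O(n^2\kappa^2)$ bits and a ciphertext has $n\cdot\mathrm{poly}(\kappa,\log (mn))$ bits.
\end{Thm}

For the lower bound, consider the following \textit{prediction experiment}. The adversary picks a uniformly random set $U$ of size $h$ and receives $\pp$, $s_0$ and the keys outside $U$. The users in $U$ encrypt independent uniform bits in a number of time-steps. The adversary receives these ciphertexts, a random one of these time-steps $t$, a random user $j\in U$, and all plaintexts of the earlier time-steps. It has to guess the bit of user $j$ at $t$.

\begin{Thm}\label{thm:main}
There is a constant $C$ with the following property. Consider an aggregation scheme relative to $\mathcal O$ with $n\ge8$ users and error $\alpha$. Let $\mathsf{Enc}$ and $\mathsf{Dec}$ make at most $q_0\ge1$ oracle calls, and let $\mathsf{Setup}$ be unrestricted. Put
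\[S=\max\Big\{n,\ |\pp|+\sum_{i=1}^n|s_i|\Big\},\qquad S^*=S+|s_0|,\qquad\Lambda=\log_2(nq_0S^*),\]
and assume $|T|\ge Cn^3q_0^3S^*$ and $\kappa\ge C\Lambda$. If $2\le h\le n/4$ and
\begin{equation}\label{eq:short}
S\le\frac{n^2\kappa}{Ch\Lambda^2},
\end{equation}
then some adversary with at most $2^\kappa$ oracle calls errs in the prediction experiment with probability at most $2\alpha^2/h+1/10$.
\end{Thm}

\begin{Crl}\label{cor}
Under the hypotheses of Theorem \ref{thm:main}, the following hold for adversaries with $2^\kappa$ oracle calls.
\begin{enumerate}
\item A PSA scheme is not $h$-secure: some adversary guesses $b$ with probability at least $4/5$.
\item A scheme which is $(1,1/10)$-private for $h$ honest users has $\alpha^2\ge h/15$.
\end{enumerate}
Moreover, every fully black-box construction of a secure PSA scheme with superpolynomially many time-steps from the primitives provided by $\mathcal O$ has $S=\Omega(n^2/\log\kappa)$, even if only security against polynomial adversaries is required.
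\end{Crl}

For schemes of polynomial complexity we have $\Lambda=O(\log\kappa)$. Suppose that $S=O(n\kappa)$, which allows a constant number of keys per user and a directory of $n$ public keys. Then the second claim gives $\alpha=\Omega(\sqrt n/\log\kappa)$ as soon as $\gamma\le c/\log^2\kappa$ for a small constant $c$. A key-homomorphic weak PRF gives $\alpha=O(1/\sqrt\gamma)$ with one key per user \cite{VA}.

\begin{Rem}
Pairwise keys give a secure scheme with $S=O(n^2\kappa)$. If each pair secretly keeps its key with probability $\Theta(\log(n/\delta)/h)$, then any fixed set of at least $h$ users remains connected except with probability $\delta$. Hence, for inverse polynomial $\delta$, the threshold \eqref{eq:short} is tight up to logarithmic factors for every $h$. The public parameters must be counted in $S$, because they could contain the pairwise keys in encrypted form \cite{LM}. Some lower bound on $|T|$ is also needed, because $s_0$ could list the sum of the users' pads for every time-step.
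\end{Rem}

\section{Private Stream Aggregation from One-Way Functions}\label{sec:owf}

\subsection{Tools}

One-way functions give a PRF $\F$ with $\kappa$-bit keys and any polynomial input and output length \cite{HILL,GGM}. They also give Yao's garbled circuits \cite{Yao,LP,BHR}, which we use in the following form. A random label set $\lab$ contains two $\kappa$-bit labels per input wire. The labels $\lab[z]$ selected by an input $z$ are uniformly distributed. From $\lab[z]$ and $\mathsf{Garble}(D,\lab)$ one can compute the output $D(z)$ of the circuit $D$. There is a simulator $\mathsf{Sim}$, which knows the wiring of $D$ but not its gates, such that
\begin{equation}\label{eq:garble}
\big(\lab[z],\mathsf{Garble}(D,\lab)\big)\quad\text{and}\quad\big(A,\mathsf{Sim}(A,D(z))\big)
\end{equation}
are computationally indistinguishable for uniform $A$.

\subsection{The scheme}

User $i$ derives a key $k_{ij}$ for every other user $j$. The keys $k_{ij}$ and $k_{ji}$ are unrelated, so no two users share a secret. The aggregator holds both keys in garbled form, and in every time-step one of the two users lets it compute the sum of the two pads. The pads lie in $\mathbb Z_P$, where $P$ is the least power of two above $2mn$.

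Let $k_{ij}=\F_{s_i}(0,j)$. For $i<j$ and every node $v\in\{0,1\}^{\le\kappa}$ of a binary tree, user $i$ derives from $\F_{s_i}(1,j,v)$ a label set $\lab_v^{ij}$ for $2\kappa$ input wires, together with coins for garbling. Define the circuits
\[D_v^{ij}(k,k')=\begin{cases}\big(\lab^{ij}_{v0}[k,k'],\ \lab^{ij}_{v1}[k,k']\big)&\text{if }|v|<\kappa,\\ \F_k(v)+\F_{k'}(v)&\text{if }|v|=\kappa,\end{cases}\]
and let $\widetilde D_v^{ij}=\mathsf{Garble}(D_v^{ij},\lab_v^{ij})$, computed with the derived coins.

\begin{description}
\item[$\mathsf{Setup}$:] Choose $s_1,\dots,s_n\in\{0,1\}^\kappa$ uniformly. The key $s_0$ consists of the root labels $\lab_\emptyset^{ij}[k_{ij},k_{ji}]$ for all $i<j$.
\item[$\mathsf{Enc}$:] User $i$ sends $y_i=x_i+\sum_{j\ne i}\F_{k_{ij}}(t)\bmod P$, together with $\widetilde D_v^{ij}$ for all $j>i$ and all prefixes $v$ of $t$.
\item[$\mathsf{Dec}$:] For all $i<j$, evaluate the garbled circuits from the root to the leaf $t$. Subtract the results from $\sum_iy_i$.
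\end{description}

Each circuit outputs the input labels of its children, so the leaf outputs $\F_{k_{ij}}(t)+\F_{k_{ji}}(t)$. All pads cancel, and the sum modulo $P$ determines the sum over the integers. The sizes are as stated in Theorem \ref{thm:owf}. We prove security in Appendix \ref{app:owf}.

\section{Bounding the Number of Shared Secrets}\label{sec:int}

We turn to Theorem \ref{thm:main}. Fix $\tau=\lceil C_0n^3q_0^3S^*\rceil$ time-steps, where $C_0$ is a large constant and $C$ is large in terms of $C_0$. Put
\[q=2q_0\tau,\qquad\lambda=\kappa/15,\qquad M=\lceil\log_2(2n^3q)\rceil.\]
Then $M=O(\Lambda)$ and $e^\lambda\ge n^2q$.

\subsection{Records and bets}

Call a permutation \textit{wide} if $2^w\ge e^{7\lambda}$. A \textit{record} of a wide permutation is a triple $(\ell,x,y)$ with $\pi_\ell(x)=y$. It has a \textit{forward address} $(\ell,+,x)$ and a \textit{backward address} $(\ell,-,y)$. Each bit of the random function, and the whole table of each permutation that is not wide, is a record with a single address. A \textit{query} names an address and returns the rest of the record $\rho$. We write $N(\rho)$ for the number of syntactically possible answers, which is $2^w$, $2$ or $(2^w)!$.

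The \textit{guard} of a wide permutation $\pi_{(y_1,\dots,y_d)}$ is the unique record of $\pi_{(y_1,\dots,y_{d-1})}$ with image $y_d$. A backward address is \textit{available} to a party which holds the guard. All other addresses are always available. An oracle call can be emulated by at most two queries to available addresses, and we assume that $\mathsf{Enc}$ and $\mathsf{Dec}$ work in this way. Conversely, a query to an available address costs at most $e^{7\lambda}$ oracle calls.

Let every user $j$ encrypt uniform bits $X_j^1,\dots,X_j^\tau$, which we count among her coins. Her view $V_j$ consists of her key, her coins and her answers. It contains a set $Q_j$ of at most $q$ records. Let $m(\rho)$ be the number of users $j$ with $\rho\in Q_j$. For a set $L$ of records and a view $v$ consistent with $L$, define
\[\omega_L(v)=2^{-(\text{number of key and coin bits in }v)}\prod_{\rho\text{ in }v,\ \rho\notin L}\frac1{N(\rho)}.\]
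This is the probability of $v$ if keys, coins and all answers outside $L$ are uniform and independent. Hence $\sum_v\omega_L(v)\le1$ for every $\pp$. The same definition and bound apply to tuples of views, where each record is counted once.

We will use the bound on the key length only through the next lemma. A \textit{gambler} is a randomised algorithm which, in each step, uncovers $\pp$, a user's key or a user's coins, or queries a record that it does not yet hold. It makes at most $e^{3\lambda}$ queries. Before each step, it chooses a function $f\ge0$ on the syntactically possible outcomes whose uniform average is at most $1$. Its \textit{gain} is the sum of $\ln f(\text{outcome})$ over all steps.

\begin{Lem}\label{lem:bet}
The expected gain of a gambler is at most $S$, even conditioned on an event of probability at least $1/2$. If the gambler may also uncover $s_0$, the same holds with $S^*$.
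\end{Lem}
\begin{proof}
Fix the gambler's coins. Let $\omega(\theta)$ be the probability of the transcript $\theta$ if all outcomes are uniform and independent. Then $\sum_\theta\omega(\theta)e^{\mathrm{gain}(\theta)}\le1$. The real probability of $\theta$ is at most the probability that the users' coins and the oracle agree with $\theta$. Revealing the oracle record by record, we bound this by
\[2^S\omega(\theta)\,(1-e^{-4\lambda})^{-e^{3\lambda}}\le2^{S+1}\omega(\theta).\]
So $\E e^{\mathrm{gain}}\le2^{S+2}$ after the conditioning. By Jensen's inequality, the expected gain is at most $(S+2)\ln2\le S$.
\end{proof}

Jensen's inequality also gives, for a distribution $\mu$, a measure $\nu$ and a function $K$,
\begin{equation}\label{eq:dv}
\E_\mu K\le\E_\mu\ln(\mu/\nu)+\ln\sum\nu\,e^K.
\end{equation}

\subsection{The observer}

Order the users at random, rename them $1,\dots,n$ accordingly, and let $n_0=\lceil n/2\rceil$. Let $\Good$ be the event that every record with $m(\rho)>M$ lies in $Q_1\cup\dots\cup Q_{n_0}$. It fails with probability at most $nq2^{-M}\le1/(2n^2)$. In this section, probabilities are conditioned on $\Good$ unless we say otherwise.

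We define an \textit{observer}, which knows the order and collects records. An address is \textit{heavy} if the observer does not hold its record and if, given the observer's transcript, this record lies in $Q_1\cup\dots\cup Q_n$ with probability at least $e^{-2\lambda}$. If the transcript is impossible under $\Good$, no address is heavy. There are never more than $2nqe^{2\lambda}$ heavy addresses. The observer has two procedures.
\begin{description}
\item[Replay user $i$.] Uncover her key and coins and run her encryptions, querying only records that are not yet held.
\item[Learn.] While some heavy address is available, query the first one. At most $\lceil4nqe^{2\lambda}\rceil$ such queries are made over the whole execution.
\end{description}
In stage $n_0$, the observer uncovers $\pp$, replays users $1,\dots,n_0$ and learns. In stage $i>n_0$, it replays user $i$ and learns. Let $Z_i$ be its transcript and $L_i$ its set of records after stage $i$. We note three properties.

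First, the observer, the users and the aggregator together query at most $6nqe^{2\lambda}\le e^{3\lambda}$ records, so a gambler can run all of them.

Second, each learning query finds a new record of $\bigcup_jQ_j$ with conditional probability at least $e^{-2\lambda}$, and there are at most $nq$ such successes. Since $2^{-\#\text{successes}}(1-e^{-2\lambda}/2)^{-\#\text{queries}}$ is a supermartingale, the limit on learning is reached with probability at most $2^{nq}e^{-2nq}\le1/(2n^2)$.

Third, for $k\ge n_0$, neither $\Good$ nor the observer's behaviour up to stage $k$ depends on the order of the last $n-k$ users. This order therefore remains uniform given everything else. We refer to this property as \textit{symmetry}.

\begin{Thm}\label{thm:int}
Let $2\le h\le n/4$. For any two of the last $h$ positions, the unconditional probability that these two users share a record outside $L_{n-h}$ is at most
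\[p:=\frac{320M^2S}{\lambda n^2}+\frac1{n^2}.\]
\end{Thm}

\subsection{The potential}

For $n_0\le k<j$, we measure what the observer knows about user $j$ by
\[\Delta(k)=\E\ln\frac{\Pr[V_j\mid Z_k]}{\omega_{L_k}(V_j)}\ge0.\]
By symmetry, this does not depend on $j$. For a step after stage $n_0$ with $N$ syntactically possible outcomes, let $f=N\cdot\Pr[\,\cdot\mid\text{transcript}]$ and $r=\ln f(\text{outcome})$. We write $r(\rho)$ if the step queries $\rho$. Given the transcript, the expectation of $r$ is a relative entropy and thus non-negative. By Lemma \ref{lem:bet}, $\E\sum r\le S$. The replay of user $k+1$ contributes exactly $\Delta(k)$ to this sum, so
\begin{equation}\label{eq:budget}
\sum_{k=n_0}^{n-1}\Delta(k)\le S.
\end{equation}

The potential rises by about $\lambda$ when a replay unexpectedly meets a record of user $j$. It falls when the observer queries a record of user $j$ whose answer it could partly predict. Such a loss affects all $m(\rho)$ holders of the record at once. Since $r$ can have either sign and may be correlated with $m$, the bound $m\le M$ does not by itself control the total loss. We prove the following lemma in Appendix \ref{app:weight}, using Markov's inequality for polynomials.

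\begin{Lem}\label{lem:weight}
$\E\sum_{\rho\in L_n\setminus L_{n_0}}m(\rho)\,r(\rho)\le16M^2S$.
\end{Lem}

\begin{proof}[Proof of Theorem \ref{thm:int}]
Let $n_0<i<j$. Call a step of stage $i$ a \textit{hit} if it queries a record of $Q_j$. Whether the next step is a hit is determined by the transcript and $V_j$. For each step that is not a hit, take the relative entropy of the law of its outcome given the transcript and $V_j$ with respect to its law given the transcript alone. Let $G_{ij}\ge0$ be the expected sum of these terms.

The outcome of a hit is determined by $V_j$. In the chain rule for $I(V_j;Z_i\mid Z_{i-1})$, a hit therefore contributes $\ln N(\rho)-r(\rho)$. With $R_{ij}=Q_j\cap(L_i\setminus L_{i-1})$, we obtain
\begin{align*}
\Delta(i)-\Delta(i-1)&=I(V_j;Z_i\mid Z_{i-1})-\E\sum_{\rho\in R_{ij}}\ln N(\rho)\\
&=G_{ij}-\E\sum_{\rho\in R_{ij}}r(\rho).
\end{align*}
Sum over all $n_0<i<j\le n$. For each $j$ the left side telescopes, so its total is at most $S$ by \eqref{eq:budget}. On the right, a record found by learning occurs $m(\rho)$ times, and a record found in a replay occurs $m(\rho)-1$ times. The expected sum of $r$ over the replay queries is non-negative. Hence Lemma \ref{lem:weight} gives
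\begin{equation}\label{eq:G}
\sum_{n_0<i<j}G_{ij}\le S+16M^2S.
\end{equation}

Now suppose that users $i$ and $j$ share a record outside $L_{i-1}$, and that the limit on learning has not been reached. Let $a$ be the address of the first hit in the replay of user $i$.\medskip

\noindent\textbf{Case 1.} The address $a$ was not heavy after stage $i-1$. Call this event $A_{ij}$. Stop the replay just before its first hit, or at its end if there is none. Let $\mu$ be the joint law of $Z_{i-1}$, $V_j$ and the stopped replay. Let $\nu$ be the corresponding law when $V_i$ and $V_j$ are drawn independently given $Z_{i-1}$. By the chain rule, $\E_\mu\ln(\mu/\nu)\le G_{ij}$. A union bound over the addresses queried by user $i$ gives $\nu(A_{ij})\le qe^{-2\lambda}$. Applying \eqref{eq:dv} to $\lambda$ times the indicator of $A_{ij}$, we get
\begin{equation}\label{eq:A}
\lambda\Pr[A_{ij}]\le G_{ij}+qe^{-\lambda}.
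\end{equation}

\noindent\textbf{Case 2.} The address $a$ was heavy after stage $i-1$. Call this event $B_{ij}$. Since the observer did not query $a$, it is a backward address of a wide permutation whose guard is not in $L_{i-1}$. User $i$ queried this guard before $a$. Since $a$ is the first hit, the guard is not in $Q_j$. So user $j$ obtained the shared record by a forward query.

Let $K_j$ count the records outside $L_{i-1}$ which user $j$ first obtains by a forward query and whose backward address is heavy after stage $i-1$. Under $\omega_{L_{i-1}}$, each query produces such a record with probability at most $2nqe^{2\lambda}/e^{7\lambda}$. By \eqref{eq:dv},
\[\lambda\,\E K_j\le\Delta(i-1)+q\ln(1+2nqe^{-4\lambda})\le\Delta(i-1)+1/n.\]
Each of these records has at most $M$ holders. By symmetry, user $i$ is uniform among the $n-i$ users other than $j$ who remain after stage $i-1$. Thus $\Pr[B_{ij}]\le M\,\E K_j/(n-i)$, and \eqref{eq:budget} gives
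\begin{equation}\label{eq:B}
\lambda\sum_{n_0<i<j}\Pr[B_{ij}]\le M(S+1).
\end{equation}

Combining \eqref{eq:G}, \eqref{eq:A} and \eqref{eq:B}, we find
\[\sum_{n_0<i<j}\big(\Pr[A_{ij}]+\Pr[B_{ij}]\big)\le20M^2S/\lambda.\]
Let $p_k$ be the probability that two given users after position $k$ share a record outside $L_k$. By symmetry, it does not depend on their positions, and it is non-increasing in $k$. For $n_0<i\le n-h+1$ and $j>i$, we therefore have
\[p_{n-h}\le p_{i-1}\le\Pr[A_{ij}]+\Pr[B_{ij}]+1/(2n^2).\]
There are $\binom{\lfloor n/2\rfloor}2-\binom{h-1}2\ge n^2/16$ such pairs. Averaging over them and adding the probability that $\Good$ fails proves the theorem.
\end{proof}

\section{Aggregation without Shared Secrets}\label{sec:dec}

From now on, we no longer condition on $\Good$. The adversary picks the random order, lets $U$ consist of the last $h$ users, and runs the observer up to stage $n-h$. For this it needs only $\pp$ and the compromised keys, since it can choose the compromised users' coins itself. It then decrypts all $\tau$ time-steps. In total it makes at most $e^{10\lambda}\le2^\kappa$ oracle calls.

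Let $L=L_{n-h}$. Let $Z$ consist of the order, $Z_{n-h}$, $s_0$ and the coins of $\mathsf{Dec}$. The adversary's view $\mathcal V$ consists of $Z$, all ciphertexts and the answers received during decryption.

A user in $U$ is \textit{isolated} if she shares no record outside $L$ with another user in $U$. Let $U'$ be the set of isolated users. By Theorem \ref{thm:int}, $\E|U\setminus U'|\le h^2p$. We form $h+1$ \textit{parties}. For $j\in U$, let $W_j=V_j$ if $j\in U'$, and let $W_j$ be empty otherwise. Let $W_0=(V_j)_{j\in U\setminus U'}$. Every record outside $L$ belongs to at most one party, which we call its \textit{owner}.

For a random variable $\Omega$, the total correlation of the tuple $W$ of all parties is
\[\Cor(W\mid\Omega)=\sum_jH(W_j\mid\Omega)-H(W\mid\Omega).\]
This is the expected relative entropy of the conditional law of $W$ with respect to the product of its marginals. For every further variable $A$,
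\begin{equation}\label{eq:cor}
\Cor(W\mid\Omega,A)-\Cor(W\mid\Omega)=I(W;A\mid\Omega)-\sum_jI(W_j;A\mid\Omega).
\end{equation}
Call $A=(A_j)_j$ \textit{local} if each $A_j$ is a function of $W_j$ and $\Omega$. In that case, the right side of \eqref{eq:cor} is at most $-\Cor(A\mid\Omega)\le0$.

Ciphertexts are local. The answers received during decryption need not be local, because the adversary does not know who owns a record. We repair this by side information, which is used only in the analysis.

\begin{Lem}\label{lem:dec}
There is a random variable $J$, which determines $U'$, such that
\[\Cor(W\mid\mathcal V,J)\le3S^*\qquad\text{and}\qquad H(J\mid\mathcal V)\le h+2(hq)^{3/4}(3S^*)^{1/4}.\]
\end{Lem}
\begin{proof}
Let $V_U=(V_j)_{j\in U}$. Since the weights $\omega_L$ sum to at most $1$, we have $H(W_j\mid Z,U')\le-\E\ln\omega_L(W_j)$. Since the parties share no record outside $L$, we have $\prod_j\omega_L(W_j)=\omega_L(V_U)$. Moreover, $H(W\mid Z,U')\ge H(V_U\mid Z)-h$. Hence
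\[\Cor(W\mid Z,U')\le\E\ln\frac{\Pr[V_U\mid Z]}{\omega_L(V_U)}+h\le S^*+h\le2S^*.\]
Here we applied Lemma \ref{lem:bet} to a gambler which obtains $Z$ and then replays the users in $U$, betting according to the true conditional probabilities. Adding the ciphertexts to the condition does not increase the total correlation.

We now go through the at most $q$ new queries made during decryption. Let $\Omega$ be everything revealed so far, and fix its value. This determines the next address. Let $\phi$ be the party most likely to own its record. Let $\beta$ be the probability that another party owns it, so that $\phi$ owns it with probability at least $\beta/h$. We reveal two variables.

The first is $O$, which names the owner if it is a party other than $\phi$, and equals $\bot$ otherwise. It is equivalent to the tuple of ownership bits of the parties $j\ne\phi$, so $I(W;O)=H(O)\le\sum_{j\ne\phi}I(W_j;O)$. By \eqref{eq:cor}, the total correlation falls by at least $I(W_\phi;O)$. If $O\ne\bot$, then $\phi$ is not the owner. Therefore
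\[I(W_\phi;O)\ge\beta\ln\frac1{1-\beta/h}\ge\frac{\beta^2}h,\qquad\text{while}\qquad H(O)\le\beta\ln\frac h\beta+\beta\le2\sqrt{h\beta}.\]

The second is the answer $A$. Given $O$, only one party $\psi$ can be the owner. By \eqref{eq:cor}, the total correlation rises by at most $I(W;A\mid W_\psi,O)$. To bound this, predict $A$ by the value in $W_\psi$ if $\psi$ owns the record, and by the uniform distribution otherwise. The rise is then at most
\[\E\big[\mathbf 1\{\text{there is no owner}\}\cdot\ln\big(N\cdot\Pr[A\mid W,\Omega]\big)\big],\]
where $N$ is the number of syntactically possible answers. The expected sum of these terms is the expected gain of a gambler which obtains $Z$, replays $U$, and then bets on the new queries of the decryptions. It is at most $S^*$.

Let $J$ consist of $U'$ and all variables $O$. Summing over the queries, we get
\[\Cor(W\mid\mathcal V,J)+\frac1h\E\sum\beta^2\le3S^*.\]
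This gives the first claim. By the chain rule and H\"older's inequality,
\[H(J\mid\mathcal V)\le h+2\sqrt h\;\E\sum\sqrt\beta\le h+2\sqrt h\,q^{3/4}(3hS^*)^{1/4}.\qedhere\]
\end{proof}

Both bounds grow more slowly than $\tau$, so they are small per time-step. We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $X^t=(X_j^t)_{j\in U}$ and $\Omega_t=(\mathcal V,X^1,\dots,X^{t-1})$. The adversary outputs the more likely value of $X_j^t$ given $\Omega_t$.

Grouped by parties, each $X^t$ is local. Revealing $X^1,\dots,X^\tau$ in turn, we obtain from \eqref{eq:cor} and Lemma \ref{lem:dec} that $\sum_t\Cor(X^t\mid\Omega_t,J)\le3S^*$. Let $t$ be uniform. By Pinsker's inequality, the law of $X^t$ given $(\Omega_t,J)$ is within expected statistical distance
\[\eta_1=\sqrt{3S^*/(2\tau)}\]
of the product of its marginals on the parties.

Subtract the compromised users' bits from the decrypted value and truncate the result to $[0,h]$. This is a function of $\mathcal V$ which estimates $\sum_{j\in U}X_j^t$ with mean squared error at most $\alpha^2$. Put $\xi_j=\Pr[X_j^t=1\mid\Omega_t,J]$. Under the product law, every fixed estimate has mean squared error at least $\sum_{j\in U'}\xi_j(1-\xi_j)$. Squared errors are at most $h^2$, so
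\[\E\sum_{j\in U'}\xi_j(1-\xi_j)\le\alpha^2+h^2\eta_1.\]
We have $\min\{\xi,1-\xi\}\le2\xi(1-\xi)\le1/2$. For a uniform $j\in U$, a predictor which knows $(\Omega_t,J)$ therefore errs with probability at most $2\alpha^2/h+2h\eta_1+hp/2$.

It remains to remove $J$. By the chain rule, $\sum_tI(J;X^t\mid\Omega_t)\le H(J\mid\mathcal V)$. By Pinsker's inequality, dropping $J$ increases the error probability by at most $\eta_2=\sqrt{H(J\mid\mathcal V)/(2\tau)}$. Lemma \ref{lem:dec} gives
\[H(J\mid\mathcal V)/\tau\le h/\tau+2(2hq_0)^{3/4}(3S^*/\tau)^{1/4}.\]
Hence $2h\eta_1+\eta_2\le1/100$ if $C_0$ is large. By \eqref{eq:short}, $hp/2\le1/20+1/64$ if $C$ is large. These terms add up to less than $1/10$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In the game of Definition \ref{def:game}, the adversary picks $U$, $j$ and $t^*$ at random, requests encryptions of uniform bits in the other $\tau-1$ time-steps, and runs the predictor.

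For the first claim, it also picks $i\in U\setminus\{j\}$. It sets $(x_j^{[b]},x_i^{[b]})=(b,1-b)$ and fills the other positions of both tuples with the same uniform bits. This is the prediction experiment conditioned on $X_i^{t^*}\ne X_j^{t^*}$, an event of probability $1/2$. Since $\alpha=0$, the error probability is at most $1/5$.

For the second claim, it sets $x_j^{[b]}=b$ and fills all other positions with the same uniform bits. Adding the privacy inequalities for $a=0,1$ shows that the error probability is at least $(1-\delta)/(1+e^\epsilon)>0.24$. Hence $2\alpha^2/h>0.14$, and $\alpha^2\ge h/15$.

For the last claim, apply the first one with $h=2$ and with $C\Lambda$ in place of $\kappa$. If $S\le n^2/(2\Lambda)$, then an adversary with polynomially many oracle calls succeeds with probability $4/5$. So it succeeds with probability at least $3/5$ on at least half of all oracles. If this happens for infinitely many security parameters, then by Fatou's lemma a set of oracles of measure at least $1/2$ allows the attack infinitely often. A fully black-box reduction would break the underlying primitive on these oracles with polynomially many calls. But the primitive withstands this fixed algorithm with probability $1$.
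\end{proof}

\section{Conclusions}

Short user keys for fully collusion-resistant PSA need no assumption beyond one-way functions. In black-box constructions, however, even trapdoor permutations and identity-based encryption improve on pairwise keys by at most a polylogarithmic factor, and short keys force almost the error of the local model. This explains what key homomorphism contributes in \cite{VA}.

Some questions remain. Our lower bound loses a factor of $\log^2\kappa$. It concerns stateless encryption, and it says nothing when a constant fraction of the users is honest, where logarithmically many keys per user suffice for inverse polynomial failure probability. We also do not know whether one-way functions allow short keys and short ciphertexts at the same time under arbitrary collusions.

\appendix

\section{Proof of Theorem \ref{thm:owf}}\label{app:owf}

The scheme of Section \ref{sec:owf} is defined for all plaintexts in $\mathbb Z_P$. Two tuples over $U$ with the same sum are linked by at most $n$ changes, each of which alters two positions and keeps their sum. We choose one of these changes at random, guess its positions $i<j$ before the setup, and output a random bit if the guess is wrong. This loses a factor of at most $n^3$ in the advantage. We may therefore assume that $U=\{i,j\}$ is fixed in advance and that the adversary knows all other keys. The same reduction covers adversaries which compromise users adaptively.\medskip

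\noindent\textbf{Game 1.} Replace $\F_{s_i}$ and $\F_{s_j}$ by random functions. This is indistinguishable from the real game, because $s_i$ and $s_j$ are used only as PRF keys. Now $z=(k_{ij},k_{ji})$, the label sets $\lab_v=\lab_v^{ij}$ and the corresponding garbling coins are independent of each other and of everything that belongs to other pairs.\medskip

\noindent\textbf{Game 2.} Simulate the tree of the pair $(i,j)$. A simulated node $v$ has uniform labels $A_v$ in place of $\lab_v[z]$. Its garbled circuit is generated when it is first sent and is reused afterwards. It is the output of $\mathsf{Sim}$ on $A_v$ and on the value that the node should output. This value consists of the selected labels of the two children, or it equals $\F_{k_{ij}}(v)+\F_{k_{ji}}(v)$ at a leaf.

To compare Games 1 and 2, number the nodes as the game proceeds. The root has number $1$, and when the circuit of a node is first sent, its children receive the next two numbers. Only polynomially many nodes are numbered. In hybrid $l$, the first $l$ nodes are simulated.

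Hybrids $l-1$ and $l$ differ only at the node $v$ with number $l$. Either $v$ is the root, or its parent is simulated in both hybrids. Hence $\lab_v$ and the garbling coins of $v$ enter hybrid $l-1$ only through $\lab_v[z]$ and $\widetilde D_v^{ij}$. When $v$ receives its number, a reduction samples the label sets of its children, if there are any, which fixes $D_v^{ij}$. It then embeds a challenge for \eqref{eq:garble} at $v$. This yields hybrid $l-1$ or hybrid $l$, so the two games are indistinguishable.\medskip

\noindent\textbf{Game 3.} The keys $k_{ij}$ and $k_{ji}$ are now used only as PRF keys. Replace the two functions by random functions $R$ and $R'$. Their values at $t^*$ occur only in the challenge, and only through
\[x_i^{[b]}+R(t^*),\qquad x_j^{[b]}+R'(t^*),\qquad R(t^*)+R'(t^*).\]
The law of this triple depends only on $x_i^{[b]}+x_j^{[b]}$, which is the same for both values of $b$. The advantage in Game 3 is therefore zero.\qed

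\section{Proof of Lemma \ref{lem:weight}}\label{app:weight}

We use the inequality of A.~A.~Markov (see \cite{Cheney}): a real polynomial $g$ of degree at most $M$ satisfies $|g'(0)|\le2M^2\max_{[0,1]}|g|$.

All sums below range over the queries after stage $n_0$. Their records satisfy $m(\rho)\le M$, because we condition on $\Good$. Fix the transcript before such a query, and write $\langle\cdot\rangle$ for the uniform average over the answers. Then $\langle f\rangle=1$, and the conditional expectation of $r$ is
\[d=\langle\Phi(f)\rangle,\qquad\text{where }\Phi(z)=z\ln z-z+1.\]
By Lemma \ref{lem:bet}, $\E\sum d\le S$.\medskip

\noindent\textbf{Splitting $r$.} Put $\bar f=\min\{f,2\}$, $v=\bar f-\langle\bar f\rangle$ and $u=\max\{\ln(f/2),0\}$. Then $\langle v\rangle=0$ and $|v|\le2$. Since $\langle\bar f\rangle\le1$,
\[r=\ln\bar f+u\le\bar f-1+u\le v+u.\]
Elementary calculus gives, for all $z\ge0$,
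\[(\min\{z,2\}-1)^2\le4\Phi(z),\qquad z-2\le\Phi(z),\qquad z\max\{\ln(z/2),0\}\le2\Phi(z).\]
In particular, $\langle v^2\rangle\le\langle(\bar f-1)^2\rangle\le4d$. The conditional expectations of $u$ and $v^2$ therefore satisfy
\[\langle fu\rangle\le2d,\qquad\langle fv^2\rangle\le2\langle v^2\rangle+4\langle\max\{f-2,0\}\rangle\le12d.\]
As $u\ge0$, it follows that $\E\sum m(\rho)u(\rho)\le2MS$. Also, $\E\sum v(\rho)^2\le12S$.\medskip

\noindent\textbf{The signed part.} Consider the polynomial
\[g(\theta)=\E\sum(1-\theta)^{m(\rho)}v(\rho),\]
which has degree at most $M$. Fix $\theta\in[0,1]$ and a sign $\sigma\in\{-1,1\}$. A gambler selects each user independently with probability $\theta$, uncovers $\pp$, and replays the selected users without betting. It then runs the observer. Whenever the observer, after stage $n_0$, queries a record that the gambler does not yet hold, the gambler chooses the function $1+\sigma v/4$. This function is positive and has uniform average $1$.

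Given the whole execution, the gambler bets on $\rho$ exactly if none of its holders was selected. This has probability $(1-\theta)^{m(\rho)}$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, Lemma \ref{lem:bet} gives
\[S\ge\sigma g(\theta)/4-12S/16.\]
Thus $|g|\le7S$ on $[0,1]$. By Markov's inequality,
\[\E\sum m(\rho)v(\rho)=-g'(0)\le14M^2S.\]
Altogether, $\E\sum m(\rho)r(\rho)\le14M^2S+2MS\le16M^2S$.\qed

\end{document}
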